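# MEAN SQUARED ERROR AND MINIMAX OPTIMALITY OF THE KERNEL ESTIMATOR OF THE EXCESS DISTRIBUTION FUNCTION AT HIGH THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimokihara and Maesono (2018) found the asymptotic mean squared error of the kernel estimator of the excess distribution function for a fixed threshold and a vanishing bandwidth. For nonnegative symmetric kernels with compact support, we prove a finite-sample version that needs no smoothness and holds for any bandwidth.

We then move the smoothing window into the tail, assuming the von Mises condition for the Gumbel domain and a kernel with power behavior at the ends of its support. We characterize consistency and, under a regularity condition on the von Mises function, find the exact asymptotic error for both small and large bandwidths. Smoothing can reduce the error by an unbounded factor, and the estimator can be consistent beyond the largest observation.

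When the von Mises function has an envelope $\eta$ with $\eta(t)/\eta(t+1)$ bounded, a nearest neighbor bandwidth attains the minimax rate among all estimators. If this ratio tends to one and the risk tends to zero, it also attains the exact minimax constant outside a bounded transition window.

## 1. Introduction

Consider an independent sample $X_1,\dots,X_n$ from a distribution function $F$, and write $S=1-F$. When $S(u)>0$, the excess distribution function (EDF) over $u$ is
$$H_u(x)=1-\frac{S(u+x)}{S(u)}\qquad(x>0).$$
Let $k$ be a symmetric probability density on $[-1,1]$ with distribution function $K$. Put $W(y)=K((y-u)/h)$ for $h>0$, and $W(y)=I(y>u)$ for $h=0$. The kernel estimator of the EDF is
$$\widehat H_u(x)=1-\frac{\sum_iW(X_i-x)}{\sum_iW(X_i)},\tag{1}$$
with the value $0$ when the denominator vanishes. For $h=0$ it is the empirical EDF. We require $k\ge0$ so that the ratio is bounded and its moments exist.

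Shimokihara and Maesono (2018) introduced (1). They expanded its bias, variance and mean squared error for fixed $u,x$ and $h\to0$, with remainder $o(n^{-1})+o(h^4)$. At that accuracy smoothing shows no gain. Moriyama (2024a) compares kernel estimation of the EDF with generalized Pareto fitting, and Moriyama (2024b) gives small-bandwidth expansions for tail probabilities and mean excesses at diverging thresholds.

When exceedances are scarce, the usual approach is to fit a parametric tail above a lower threshold; see Smith (1987) and, for the EDF, Grama and Spokoiny (2008). Hall and Welsh (1984) and Drees (2001) give minimax bounds for the tail index. We show that, for a class of tails described below, (1) itself carries out this extrapolation, and does so optimally.

We begin with a finite-sample result. Let $X$ have distribution $F$, suppose that $\mu=E[W(X)]>0$, and define
$$\theta=\frac{E[W(X-x)]}{\mu},\quad w=\frac{W(X)}{\mu},\quad \xi=\frac{\theta W(X)-W(X-x)}{\mu},$$
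$$b=1-\theta-H_u(x),\quad b^*=b-\frac{E[\xi w]}{n},\quad N=\frac{n}{(E[w^4])^{1/3}}.$$

**Theorem 1.1.** *For all $F$, $n$, $x>0$, $h\ge0$ and $u$ with $S(u)>0$,*
$$\Big|Bias[\widehat H_u(x)]-b^*\Big|\le\frac{12}{N^2},\qquad \Big|Var[\widehat H_u(x)]-\frac{E[\xi^2]}n\Big|\le\frac{64}{N^2},$$
$$\Big|MSE[\widehat H_u(x)]-(b^*)^2-\frac{E[\xi^2]}n\Big|\le\frac{100}{N^2}.$$

The proof uses the classical expansion of a ratio. Related bounds for self-normalized averages appear in Agapiou et al. (2017).

**Corollary 1.2.** *Fix $x>0$ and $u$ with $S(u)>0$. Suppose that $F$ has a three times continuously differentiable density $f$ near $u$ and $u+x$. Put $H=H_u(x)$, $\psi=\int K(1-K)$ and $\alpha_j(y)=f^{(j-1)}(y)\int t^jk(t)dt/j!$. As $n\to\infty$ and $h\to0$, the bias is $b+O(h/n+n^{-2})$, where*
$$b=1-H-\frac{S(u+x)-\alpha_2(u+x)h^2-\alpha_4(u+x)h^4}{S(u)-\alpha_2(u)h^2-\alpha_4(u)h^4}+o(h^4),$$
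*and*
$$MSE[\widehat H_u(x)]=\frac{H(1-H)}{nS(u)}-\frac{h\psi}{n}\,\frac{f(u+x)+(1-H)^2f(u)}{S^2(u)}+b^2+O\Big(\frac{h^2}n+\frac1{n^2}\Big).$$
*The variance has the same expansion without $b^2$.*

Expanding the quotient gives the theorem of Shimokihara and Maesono for our kernels. The additional negative term is the analogue of the one found by Azzalini (1981) and Reiss (1981) for distribution functions.

At high thresholds the gain can be much larger. The reason is that $1-\theta$ is an average of $H_y(x)$ over $y\in[u-h,u+h]$, and for a nearly exponential tail these values are nearly equal. A wide window then brings in many observations and little bias.

From now on $F$ is continuous, with right endpoint $\omega\le\infty$. Put $\Lambda=-\log S$ and $Q(t)=\inf\{y:\Lambda(y)\ge t\}$. An *envelope* is a positive, continuous, nonincreasing function $\eta$ on $[t_0,\infty)$, $t_0>0$, that tends to zero. We write $F\in\mathcal F(\eta)$ if $Q$ is differentiable on $[t_0,\infty)$ and
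$$Q'(t)=Q'(t_0)\exp\Big(\int_{t_0}^tg\Big)>0,\qquad |g(t)|\le\eta(t)\qquad(t\ge t_0).$$
The reciprocal hazard rate $a=S/f$ satisfies $a(y)=Q'(\Lambda(y))$ and $a'(y)=g(\Lambda(y))$ almost everywhere in the tail. Thus $g\to0$ is the von Mises condition for the Gumbel domain. Pareto-type tails are treated by taking logarithms, as in Section 2. Boucheron and Thomas (2015) use such envelopes, together with the exponential representation of the sample, for the Hill estimator.

We assume the following condition in all remaining results. The Epanechnikov kernel satisfies it with $p=2$.

**(K)** For some $p>0$, $K(t-1)/t^p$ has a finite positive limit as $t\downarrow0$.

For exact results about a single $F$ we also use a second condition.

**(R)** For large $t$, $g$ is continuous and $|g|$ is positive and nonincreasing. Moreover $g(t+1)/g(t)\to1$.

Let $\zeta$ be a standard exponential variable and fix $z>0$. Put $\rho_c(t)=K(t/c-1)/K(1/c-1)$ for $0<c<\infty$, $\rho_0(t)=I(t>0)$ and $\rho_\infty(t)=t_+^p$. Define
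$$V(c)=\frac{E[\{e^{-z}\rho_c(\zeta)-\rho_c(\zeta-z)\}^2]}{\{E[\rho_c(\zeta)]\}^2},\qquad L(c)=\frac{\int ye^{cy}k(y)dy}{\int e^{cy}k(y)dy}.$$

**Theorem 1.3.** *Let $F\in\mathcal F(\eta)$. Let $u=u_n<\omega$ and $h=h_n\ge0$ be nonrandom, with $v=u-h\to\omega$. Put $x=za(u)$, $c=h/a(v)$ and $D=\log\{a(u)/a(v)\}$.*

(1) *$MSE[\widehat H_u(x)]\to0$ if and only if $nS(v)\to\infty$ and $D\to0$.*

(2) *If these two conditions and* (R) *hold, then, whatever the behavior of $c$,*
$$MSE[\widehat H_u(x)]\sim\frac{V(c)}{nS(v)}+\{ze^{-z}L(c)D\}^2.\tag{2}$$

In particular, the expected number $nS(u)$ of exceedances may tend to zero.

To optimize (2), define $s_n$ and $\eta_n$ for large $n$ by
$$ne^{-s_n}\eta^2(s_n)=1,\qquad\eta_n=\eta(s_n),$$
and for a level $\tau=\tau_n$ put
$$d_n=\int_{s_n}^{\max(\tau,s_n)}\eta(t)\,dt.$$
Among nonrandom bandwidth sequences with $u-h\to\omega$, call $M_n$ the *best error* if one sequence has $MSE\sim M_n$ and all have $\liminf MSE/M_n\ge1$.

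**Corollary 1.4.** *Let $F$ satisfy the von Mises condition and* (R). *Let $u\uparrow\omega$ and $x=za(u)$, and take $\eta=|g|$ and $\tau=\Lambda(u)$. Suppose that $nS(u)g^2(\tau)\to\kappa\in[0,\infty]$.*

(1) *If $\kappa=\infty$, the best error is $V(0)/(nS(u))$, that of the empirical EDF.*

(2) *If $0<\kappa<\infty$, the best error is*
$$\frac1{nS(u)}\min_{c\ge0}\Big[e^{-c}V(c)+\kappa\{ze^{-z}cL(c)\}^2\Big],$$
*and the minimum is strictly less than $V(0)$.*

(3) *If $\kappa=0$ and $d_n\to0$, the best error is $(ze^{-z}d_n)^2$, which is $o(1/(nS(u)))$.*

Next we compare (1) with arbitrary estimators $T=T(u,x;X_1,\dots,X_n)$, which may depend on $\eta$ and $\tau$. Put
$$R_n(T,\tau)=\sup_{F\in\mathcal F(\eta)}\ \sup_{u:\,S(u)\ge e^{-\tau}}\ \sup_{x>0}E[\{T-H_u(x)\}^2],\qquad R_n^*(\tau)=\inf_TR_n(T,\tau).$$
Let $\widehat H^{(m)}$ be (1) with the nearest neighbor bandwidth $h=(u-X_{(n-m)})_+$, where $X_{(n-m)}$ is the $(m+1)$th largest observation.

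**Theorem 1.5.** *Let $\eta$ be an envelope with $\sup_t\eta(t)/\eta(t+1)<\infty$. Let $m\asymp\eta_n^{-2}$ and $\tau=\tau_n\to\infty$.*

(1) *In all cases,*
$$R_n(\widehat H^{(m)},\tau)\asymp R_n^*(\tau)\asymp\min\Big\{1,\ \frac{e^{\min(\tau,s_n)}}n+d_n^2\Big\}.$$

(2) *If $\tau-s_n\to-\infty$, then*
$$R_n(\widehat H^{(m)},\tau)\sim R_n^*(\tau)\sim\frac{e^\tau}{4n}.$$

(3) *If $\eta(t+1)/\eta(t)\to1$, $\tau-s_n\to\infty$ and $d_n\to0$, then*
$$R_n(\widehat H^{(m)},\tau)\sim R_n^*(\tau)\sim\frac1{e^2}\Big(\int_{s_n}^\tau\eta(t)\,dt\Big)^2.$$

When $\tau-s_n$ stays bounded, we obtain only the order of the minimax risk. The same is true beyond $s_n$ for exponentially decreasing envelopes.

Finally, $m$ can be chosen without knowing $\eta$ by the method of Lepski (1990). Let $\mathcal M$ be the set of powers of two in $[\exp\{(\log\log n)^{3/4}\},n)$, and put $\delta_l=(\log l)^{3/4}l^{-1/2}$. Let $\widehat m$ be the largest $m\in\mathcal M$ such that
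$$\sup_{x>0}|\widehat H_u^{(m)}(x)-\widehat H_u^{(l)}(x)|\le3\delta_l\qquad\text{for all }l\in\mathcal M,\ l\le m.$$

**Theorem 1.6.** *Let the envelope $\eta$ be regularly varying with a negative index. If $(\tau-s_n)/(\log\log n)^{3/4}\to\infty$ and $d_n\to0$, then*
$$R_n(\widehat H^{(\widehat m)},\tau)\sim R_n^*(\tau)\sim d_n^2/e^2.$$

All proofs are given in Section 3.

## 2. Examples

We apply the results to normal and Weibull tails, and then to the two distributions simulated by Shimokihara and Maesono.

**Normal and Weibull distributions.** For the standard normal distribution, $a(y)=\int_0^\infty e^{-yr-r^2/2}dr$ is decreasing and convex, and $g(t)\sim-1/(2t)$. For $S(y)=\exp(-y^\alpha)$ with $\alpha\ne1$, we have $g(t)=(1/\alpha-1)/t$. In both cases (R) holds with $|g(t)|\sim\lambda/t$ for some $\lambda>0$, and
$$s_n=\log n-2\log\log n+O(1).$$
By Corollary 1.4, smoothing starts to give a first-order gain when the expected number of exceedances falls to order $(\log n)^2$.

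At $S(u)=1/n$, the bandwidths $h=0$ and $h=n^{-1/4}$ are both inconsistent by Theorem 1.3, whereas the best error is
$$\Big(2\lambda ze^{-z}\frac{\log\log n}{\log n}\Big)^2.$$
For the class with $\eta(t)=\lambda/t$,
$$R_n^*(\log n)\sim\Big(\frac{2\lambda\log\log n}{e\log n}\Big)^2.$$
This risk is attained for every $\lambda$ by $m=\lceil(\log n)^2\rceil$, and also by $\widehat m$. Uniformly consistent estimation in this class is possible exactly when $\limsup\tau/\log n\le1$. That range includes thresholds such as $S(u)=1/(n\log n)$, which exceed the sample maximum with probability tending to one.

**Double exponential distribution.** Here $S(y)=e^{-y}/2$ for $y\ge0$, so $b=0$ whenever $0\le h\le u$. With $h=u$, Theorem 1.1 and Lemma 3.1 below give $MSE\le C/n$ for all $u>0$ and $x>0$.

**The $t$-distribution with three degrees of freedom.** Apply a continuous, strictly increasing transformation equal to $\log y$ for $y\ge1$. For $u\ge1$, $H_u(x)$ is the EDF of the transformed variable at threshold $\log u$ and argument $\log(1+x/u)$. For large $y$ we have $S(y)=y^{-3}A(y^{-2})$, with $A$ analytic near $0$ and $A(0)>0$. The transformed distribution therefore has an envelope $Ce^{-2t/3}$.

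For this class Theorem 1.5 gives the minimax rate $\min(e^\tau/n,\,n^{-4/7})$, attained with $m\asymp n^{4/7}$. The second term is the familiar rate for the tail index (Hall and Welsh, 1984).

## 3. Appendix

The letter $C$ denotes positive constants that may change from line to line.

**Proof of Theorem 1.1.** Put $M=(E[w^4])^{1/3}\ge1$. We have $E[w]=1$, $E[\xi]=0$ and $|\xi|\le w$. Lyapunov's inequality under the probability measure $w\,dP$ gives $E[w^j]\le M^{j-1}$ for $j=1,\dots,4$.

In particular $|E[\xi w]|/n$ and $E[\xi^2]/n$ are at most $1/N$. Since $0\le\widehat H_u(x)\le1$, the assertions are immediate when $N<1$. Assume that $N\ge1$.

Let $\bar\xi$ and $\bar w$ be the sample means, and put $\varepsilon=\bar w-1$ and $\Delta=\widehat H_u(x)-(1-\theta)$. Then, even when $\bar w=0$,
$$\Delta=\bar\xi-\Delta\varepsilon,\qquad|\Delta|\le1.\tag{3}$$
For independent copies of a centered variable $U$ we have $E[\bar U^4]\le E[U^4]/n^3+3(E[U^2])^2/n^2$. Hence $E[\bar\xi^4]$ and $E[\varepsilon^4]$ are at most $5/N^2$. Also
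$$|E[\bar\xi\varepsilon^2]|=\frac{|E[\xi(w-1)^2]|}{n^2}\le\frac2{N^2},\qquad|E[\bar\xi^2\varepsilon]|=\frac{|E[\xi^2(w-1)]|}{n^2}\le\frac2{N^2}.$$
Iterating (3) gives $\Delta=\bar\xi(1-\varepsilon+\varepsilon^2-\varepsilon^3)+\Delta\varepsilon^4$. By Hölder's inequality,
$$\big|E[\Delta]+E[\xi w]/n\big|\le(2+5+5)/N^2,$$
which is the bound for the bias.

Next, $\Delta\varepsilon=\bar\xi\varepsilon-\Delta\varepsilon^2$ gives $E[(\Delta\varepsilon)^2]\le20/N^2$. From the identity
$$\Delta^2=\bar\xi^2-2\bar\xi^2\varepsilon+2(\bar\xi\varepsilon)(\Delta\varepsilon)+(\Delta\varepsilon)^2$$
we get $|E[\Delta^2]-E[\xi^2]/n|\le44/N^2$. Since $(E[\Delta])^2=(E[\Delta\varepsilon])^2\le20/N^2$, the bound for the variance follows.

Finally, $|Bias|\le1$ and $|b^*|\le2$, so $|Bias^2-(b^*)^2|\le36/N^2$. Adding this to the variance bound completes the proof. ∎

**Proof of Corollary 1.2.** By symmetry of $k$ and Taylor's theorem, for $y=u$ and $y=u+x$,
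$$E\Big[K\Big(\frac{X-y}h\Big)\Big]=\int S(y+ht)k(t)dt=S(y)-\alpha_2(y)h^2-\alpha_4(y)h^4+o(h^4).$$
This gives the expansion of $b$, and shows that $N\asymp n$.

Put $q(y)=E[\{K(1-K)\}((X-y)/h)]=h\psi f(y)+O(h^2)$. If $2h\le x$, then $W(X)W(X-x)=W(X-x)$, and so
$$E[\xi^2]=\frac{\theta(1-\theta)}\mu-\frac{\theta^2q(u)+q(u+x)}{\mu^2},\qquad E[\xi w]=-\frac{\theta q(u)}{\mu^2}.\tag{4}$$
Substitute $\mu=S(u)+O(h^2)$ and $\theta=1-H+O(h^2)$, and apply Theorem 1.1. ∎

For the remaining proofs put
$$G_x(t)=e^tS(Q(t)+x)=1-H_{Q(t)}(x),\qquad t_u=\Lambda(u).$$
The next lemma holds uniformly in the bandwidth.

**Lemma 3.1.** *Let $F\in\mathcal F(\eta)$, $S(u)>0$, $h\ge0$ and $u-h=Q(s)$, where $s\ge t_0$ and $\eta(s)\le\eta_0=\min\{1/2,1/(8p)\}$. Then, with $C$ depending only on the kernel,*

(1) *$\displaystyle|G_x(t_2)-G_x(t_1)|\le\frac1{e\{1-\eta(s)\}}\int_{t_1}^{t_2}\eta\quad$ for $s\le t_1\le t_2$;*

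(2) *$N\ge ne^{-s}/C$;*

(3) *$|\theta-G_x(s)|\le C\eta(s)$.*

PROOF. (1) The function $G_x$ is continuous, and it vanishes when $Q(t)+x\ge\omega$. Elsewhere put
$$\varphi(t)=\Lambda(Q(t)+x)-t,\qquad J(t)=\int_t^{t+\varphi(t)}g.$$
Then $G_x=e^{-\varphi}$, and
$$\varphi'=\frac{Q'(t)}{Q'(t+\varphi)}-1=e^{-J}-1,\qquad G_x'=e^{-\varphi}(1-e^{-J}).\tag{5}$$
Since $|J|\le\eta(t)\varphi$,
$$|G_x'(t)|\le\eta(t)\varphi e^{-\{1-\eta(t)\}\varphi}\le\frac{\eta(t)}{e\{1-\eta(t)\}}.$$

(2) We have $W(X)=0$ unless $X>Q(s)$. Given this event, $X$ is distributed as $Q(s+\zeta)$ and $W(X)$ is proportional to $\rho_c(Z)$, where $c=h/Q'(s)$ and
$$Z=\frac{Q(s+\zeta)-Q(s)}{Q'(s)}=\int_0^\zeta\exp\Big(\int_s^{s+r}g\Big)dr.\tag{6}$$
By (K), $K(t-1)\asymp\min(t,1)^p$ for $t>0$. Hence, for all $c$,
$$\rho_c(Z)\le C(1+Z)^p\le C(1+\zeta e^{\eta(s)\zeta})^p.\tag{7}$$
On the other hand, when $\zeta\ge2$ we have $Z\ge2(1-e^{-\zeta/2})\ge1$, and so $\rho_c(Z)\ge1$. Therefore
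$$E[\rho_c^4(Z)]\le C,\qquad E[\rho_c(Z)]\ge e^{-2},\tag{8}$$
and $E[w^4]=e^{3s}E[\rho_c^4(Z)]/\{E[\rho_c(Z)]\}^4\le Ce^{3s}$.

(3) Let $Y=u+hU$, where $U$ has density $k$ and is independent of $X$. Then
$$\theta=\frac{P(X>Y+x)}{P(X>Y)}=E[G_x(\Lambda(Y))\mid X>Y].\tag{9}$$
On $\{X>Y\}$ we have $s\le\Lambda(Y)\le\Lambda(X)$. By part (1) and (8),
$$|\theta-G_x(s)|\le\eta(s)E[\Lambda(X)-s\mid X>Y]=\eta(s)\frac{E[\zeta\rho_c(Z)]}{E[\rho_c(Z)]}\le C\eta(s).\qquad∎$$

**Proof of Theorem 1.3.** Put $s=\Lambda(v)$. Then $s\to\infty$ and $D=\int_s^{t_u}g$.

(1) By (6), $Z\to\zeta$ pointwise, so the distribution functions converge uniformly. Together with Lemma 3.1(3), this gives
$$\theta=P(Z>ze^D)+o(1)=\exp(-ze^D)+o(1).$$
In the same way, $1-H_u(x)\to e^{-z}$.

If $nS(v)$ is bounded along a subsequence, then $P(\widehat H_u(x)=0)\ge\{1-S(v)\}^n$ stays away from zero there, and the error does not tend to zero. If $nS(v)\to\infty$, then $N\to\infty$, and Theorem 1.1 gives
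$$MSE=\{e^{-z}-\exp(-ze^D)\}^2+o(1).$$
This tends to zero exactly when $D\to0$.

(2) If $c_n\to c_0\in[0,\infty]$ and $t_n\to t\ne0$, then $\rho_{c_n}(t_n)\to\rho_{c_0}(t)$. By dominated convergence, $V$ is continuous on $[0,\infty]$. It is positive because the integrand in its numerator is positive for $0<\zeta<z$.

It suffices to prove (2) along subsequences on which $c\to c_0\in[0,\infty]$. By (7) and dominated convergence,
$$S(v)E[\xi^2]=\frac{E[\{\theta\rho_c(Z)-\rho_c(Z-ze^D)\}^2]}{\{E[\rho_c(Z)]\}^2}\to V(c_0).$$
Theorem 1.1 gives $MSE=b^2+E[\xi^2]/n+O(|b|/N+N^{-2})$. By Lemma 3.1(2), the remainder is $o(b^2+1/(nS(v)))$. It remains to prove
$$b=\{1+o(1)\}ze^{-z}L(c)D.\tag{10}$$
Both sides vanish when $h=0$, so let $h>0$.

Fix $A>0$. Since $g$ has constant sign and $D\to0$, we have $Q'(t)/Q'(t_u)\to1$ uniformly on $[s,t_u+A]$. Hence $\varphi\to z$ uniformly there. By (R), $g(t+r)/g(t)\to1$ locally uniformly in $r$. It follows that $J\sim zg(t)$ and
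$$J'=g(t+\varphi)(1+\varphi')-g(t)=o(|g(t)|).$$
From (5), uniformly on the same interval,
$$G_x'(t)\sim ze^{-z}g(t),\qquad G_x''(t)=-\varphi'G_x'+e^{-\varphi-J}J'=o(|g(t)|).\tag{11}$$

*Case $c_0=\infty$.* The value of (6) at $\zeta=t_u-s$ is $c$. Thus $t_u-s\to\infty$, and (R) gives $D/g(s)\to\infty$. By (11) and Lemma 3.1(3), applied with the envelope $|g|$,
$$b=G_x(t_u)-G_x(s)+O(|g(s)|)\sim ze^{-z}D.$$
By (K) the support of $k$ reaches $1$, so $L(c)\to1$. This proves (10).

*Case $0<c_0<\infty$.* For $|y|\le1$ put
$$t(y)=\Lambda(u+hy),\qquad\Gamma(y)=e^{t_u-t(y)},\qquad\Phi(y)=G_x(t_u)-G_x(t(y)).$$
Whenever $c$ is bounded, (6) shows that $t(y)-s$ is bounded, so $t'(y)=h/Q'(t(y))\sim c$ uniformly. Together with (9), this yields
$$t_u-s\sim c,\qquad D\sim cg(t_u),\qquad b=\frac{\int\Phi\Gamma k}{\int\Gamma k}.\tag{12}$$
Now $\Gamma(y)\to e^{-c_0y}$ and $\Phi(y)=-ze^{-z}cg(t_u)\{y+o(1)\}$ uniformly. The symmetry of $k$ gives (10).

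*Case $c_0=0$.* The relations (12) still hold, and $t''=-g(t)(t')^2=o(c^2)$. Write $g_u=g(t_u)$. Uniformly in $y$ we have $\Gamma\to1$, $\Gamma'\sim-c$ and $\Gamma''=O(c^2)$. By (11),
$$\Phi=O(c|g_u|),\qquad\Phi'\sim-ze^{-z}cg_u,\qquad\Phi''=o(c^2|g_u|).$$
Hence $(\Phi\Gamma)''\sim2ze^{-z}c^2g_u$. Since $\Phi(0)=0$ and $k$ is symmetric, Taylor's theorem gives
$$b\sim ze^{-z}c^2g_u\int y^2k(y)dy.$$
As $L(c)\sim c\int y^2k(y)dy$, this is (10). ∎

**Proof of Corollary 1.4.** Each proposed best error tends to zero. For the lower bounds we therefore need only consider subsequences on which $MSE\to0$, and on these (2) applies.

Put $\kappa_n=nS(u)g^2(\tau)$. If $c$ is bounded, then (2) and (12) give
$$nS(u)\,MSE\sim e^{-c}V(c)+\kappa_n\{ze^{-z}cL(c)\}^2.$$
When $\kappa>0$, the choice $h=c_0a(u)$ is consistent and gives $c\to c_0$, for any finite $c_0$. If $c\to\infty$, then $|D|\ge(\tau-s)|g(\tau)|$ and $\tau-s\to\infty$, so $nS(u)MSE\to\infty$ when $\kappa>0$. This identifies the best errors in parts (1) and (2).

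For the strict inequality, note that $e^{-c}V(c)$ equals $S(u)E[\xi^2]$ for the standard exponential distribution with $x=z$ and $h=c<u$. By (4), as $c\to0$,
$$e^{-c}V(c)=V(0)-c\psi(e^{-z}+e^{-2z})+O(c^2),$$
while $\{cL(c)\}^2=O(c^4)$.

Now let $\kappa=0$. Since $\kappa_n=e^{s_n-\tau}\{g(\tau)/g(s_n)\}^2$, condition (R) forces $\tau-s_n\to\infty$. Then $\ell_n=d_n/\eta_n$ tends to infinity and satisfies $\ell_n\le\tau-s_n$. The choice $v=Q(s_n)$ gives $1/(nS(v))=\eta_n^2=o(d_n^2)$, $|D|=d_n$ and $c\to\infty$, so it attains the stated error.

Conversely, suppose that $MSE=O(d_n^2)$ along a subsequence. The first term of (2) gives $s\le s_n+2\log\ell_n+C$. Hence $\tau-s\to\infty$, so $L(c)\to1$, and
$$|D|\ge d_n-\eta_n(2\log\ell_n+C)\sim d_n.$$
This is the lower bound. Finally, $nS(u)d_n^2\le(\tau-s_n)^2e^{s_n-\tau}\to0$. ∎

**Proof of Theorem 1.5.** All constants and $o(1)$ terms are uniform in $F$, $u$ and $x$. Note that $m\to\infty$ and $m/n\to0$.

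*Upper bounds.* Let $N_u$ be the number of observations above $u$. If $N_u>m$, then $h=0$, and given $N_u$ the variable $N_u\widehat H_u^{(m)}(x)$ is binomial with success probability $H_u(x)$. Using $E[1/(N_u+1)]\le1/(nS(u))$, we get
$$E[\{\widehat H_u^{(m)}(x)-H_u(x)\}^2;\,N_u>m]\le\min\Big\{\frac1{4m},\frac{1+1/m}{4nS(u)}\Big\}.\tag{13}$$
If $nS(u)\ge2m$, Chernoff's bound gives $P(N_u\le m)\le e^{-nS(u)/8}$. Fix $A>0$ such that $ne^{A-s_n}\ge2m$ for all large $n$. Then
$$R_n(\widehat H^{(m)},\tau)\le\{1+o(1)\}\frac{e^\tau}{4n}\qquad(\tau\le s_n-A).\tag{14}$$

For general $\tau$, let $\sigma_m=\Lambda(X_{(n-m)})$. It is the $(m+1)$th largest of $n$ standard exponential variables, and $P(\sigma_m<s_n-A)\le e^{-m/4}$. Up to a null set, $\{N_u\le m\}=\{\sigma_m<t_u\}$.

Condition on $\sigma_m=s\in[s_n-A,t_u)$. The $m$ largest observations are then distributed as the order statistics of a sample from the law of $X$ given $X>Q(s)$, and the other observations have weight zero. Passing to this conditional law changes neither $\theta$ nor $H_u(x)$. By (8), the quantity $N$ for this sample is at least $m/C$.

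By Theorem 1.1, the conditional root mean squared error is at most $|b|+Cm^{-1/2}$. By Lemma 3.1 and $\eta(s_n-A)\le C\eta_n$,
$$|b|\le|G_x(t_u)-G_x(s)|+C\eta(s)\le\{1+o(1)\}d_n/e+C\eta_n.$$
Combining this with (13) and $e^{-m/4}=o(\eta_n^2)$, we obtain
$$R_n(\widehat H^{(m)},\tau)\le\big[\{1+o(1)\}d_n/e+C\eta_n\big]^2.\tag{15}$$
We have $\eta_n^2=e^{s_n}/n$, the risk is at most one, and in part (3) $d_n/\eta_n\to\infty$. Thus (14) and (15) give all three upper bounds.

*Lower bound for $\tau\le s_n$.* Let $\chi\ge0$ be a nonzero $C^1$ function supported in $[0,\log2]$. Let $F_\vartheta$ be the distribution on $(0,\infty)$ with hazard rate $1+\vartheta\chi(y-\tau)$. Its von Mises function is $-\vartheta\chi'/(1+\vartheta\chi)^2$, evaluated at $Q(t)-\tau$, and for small $\vartheta$ it vanishes outside $\tau\le t\le\tau+1$. Hence, for large $n$ and a suitable constant $C_\chi$,
$$F_\vartheta\in\mathcal F(\eta)\qquad\text{whenever }|\vartheta|\le\vartheta_0=\eta(\tau+1)/C_\chi.$$

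Take $u=\tau$ and $x=\log2$. Then $S(u)=e^{-\tau}$, and the target is $H(\vartheta)=1-\frac12\exp(-\vartheta\int\chi)$. An integration by parts shows that the Fisher information of one observation is
$$\mathcal I(\vartheta)=\int\frac{\chi^2(y)}{1+\vartheta\chi(y)}S_\vartheta(\tau+y)dy\sim e^{-\tau}\int\chi^2(y)e^{-y}dy,$$
uniformly for $|\vartheta|\le\vartheta_0$.

Give $\vartheta$ the prior density $\vartheta_0^{-1}\cos^2(\pi\vartheta/(2\vartheta_0))$ on $[-\vartheta_0,\vartheta_0]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by
$$\frac{\{E[H'(\vartheta)]\}^2}{nE[\mathcal I(\vartheta)]+\pi^2/\vartheta_0^2}.$$
Since $\tau\le s_n$, we have $\pi^2/\vartheta_0^2\le C_\chi'\eta_n^{-2}=C_\chi'ne^{-s_n}$. Therefore
$$R_n^*(\tau)\ge\{1+o(1)\}\frac{e^\tau}{4n}\cdot\frac{(\int\chi)^2}{\int\chi^2(y)e^{-y}dy+C_\chi'e^{\tau-s_n}}.$$
This proves the lower bound in part (1) for $\tau\le s_n$. For part (2), first let $n\to\infty$ and then let $\chi$ tend to $e^y$ in $L^2[0,\log2]$, so that both integrals tend to one.

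Since $R_n^*$ is nondecreasing in $\tau$, we also have
$$R_n^*(\tau)\ge\eta_n^2/C\qquad(\tau\ge s_n).\tag{16}$$

*Lower bound for $\tau>s_n$.* Fix $B\ge2$, put $s=s_n+B$, and suppose that $\tau>s$. Let $d=\min(1,\int_s^\tau\eta)$, and choose $t_-\le\tau$ with $\int_s^{t_-}\eta=d$. Define $u$ and $t_+$ by
$$u-s=\int_s^{t_-}\exp\Big(-\int_s^r\eta\Big)dr=\int_s^{t_+}\exp\Big(\int_s^r\eta\Big)dr.$$
Then $t_+\le t_-$ and $t_+-s\ge e^{-2d}(t_--s)$. Since $\eta$ is nonincreasing, $d_+=\int_s^{t_+}\eta\ge de^{-2d}$.

Define $F_\pm\in\mathcal F(\eta)$ by $Q_\pm(t)=t$ for $t\le s$, with $g_\pm=\pm\eta$ on $[s,t_\pm]$ and $g_\pm=0$ elsewhere. Then $Q_\pm(t_\pm)=u$, so $S_\pm(u)\ge e^{-\tau}$. The excess over $u$ is exponential, with mean $e^{d_+}$ under $F_+$ and mean $e^{-d}$ under $F_-$. At $x=1$ the two targets therefore differ by at least
$$2\Psi(d)=\exp\{-\exp(-de^{-2d})\}-\exp(-e^d).$$
Here $\Psi(d)\sim d/e$ as $d\to0$, and $\Psi(d)\ge d/C$ on $(0,1]$.

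Since $E[Q_\pm(\zeta)]=E[Q_\pm'(\zeta)]$, the Kullback–Leibler divergence of $F_\pm$ from the standard exponential distribution is, for large $n$,
$$E[Q_\pm'(\zeta)-1-\log Q_\pm'(\zeta)]\le\tfrac12e^{-s}E[(\eta_n\zeta)^2e^{\eta_n\zeta}]\le2e^{-s}\eta_n^2=\frac{2e^{-B}}n.$$
By Pinsker's inequality and the triangle inequality, the laws of the two samples are within total variation distance $2e^{-B/2}$.

For any value of an estimator, the average of its squared distances from the two targets is at least $\Psi^2(d)$. Integrating against the minimum of the two sample densities gives
$$R_n^*(\tau)\ge(1-2e^{-B/2})\Psi^2(d),\qquad\min(1,d_n-B\eta_n)\le d\le d_n.$$
For part (1), use this bound with $B=2$ when $d_n\ge4\eta_n$, and use (16) otherwise. In part (3) we have $d\sim d_n$ for each fixed $B$. Letting $n\to\infty$ and then $B\to\infty$ completes the proof. ∎

**Proof of Theorem 1.6.** Let $-\beta<0$ be the index of $\eta$. Then $s_n\sim\log n$ and $\eta_n^{-2}=(\log n)^{2\beta+o(1)}$. Let $m^*$ be the largest power of two not exceeding $\eta_n^{-2}$. It belongs to $\mathcal M$ for large $n$, and Theorem 1.5(3) applies to it. We show that $\widehat m\ge m^*$ with high probability.

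Fix $l\in\mathcal M$ with $l\le m^*$, so that $\log(n/l)\ge s_n$. We claim that, outside an event of probability at most $C\exp\{-(\log l)^{3/2}/C\}$,
$$|\sigma_l-\log(n/l)|\le1,\qquad\sup_x\big|1-\widehat H_u^{(l)}(x)-G_x(\min(\sigma_l,t_u))\big|\le\delta_l+C\eta_n,\tag{17}$$
where $G_x(t_u)$ stands for $1-H_u(x)$. By Chernoff's bounds, the first inequality fails with probability at most $2e^{-l/C}$.

If $\sigma_l>t_u$, the estimator is the empirical distribution function of $N_u>l$ excesses. Given $N_u$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation above $\delta_l$ by $2\exp(-2l\delta_l^2)$.

Otherwise, condition on $\sigma_l=s\in[s_n-1,t_u)$, and represent the $l$ largest observations by $Q(s+\zeta_i)$ with independent standard exponential $\zeta_i$. For this sample, (3) gives $|\Delta|\le|\bar\xi|+|\varepsilon|$. The summands of $\bar\xi$ and $\varepsilon$ are centered, and their variances are bounded by (8). Since $\eta(s)(\log l)^2\le C\eta_n\log^2(1/\eta_n)\to0$, (7) bounds them by $C(\log l)^{2p}$ when $\zeta_i\le(\log l)^2$.

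Replace a summand by zero when $\zeta_i>(\log l)^2$. This changes the sums with probability at most $le^{-(\log l)^2}$, and it changes the means by at most $Ce^{-(\log l)^2/2}=o(\delta_l)$. Bernstein's inequality then gives, for each $x$,
$$P(|\Delta|>\delta_l/2)\le le^{-(\log l)^2}+4\exp\Big\{-\frac{l\delta_l^2}{C\{1+\delta_l(\log l)^{2p}\}}\Big\}\le C\exp\{-(\log l)^{3/2}/C\}.$$
As a function of $x$, $\theta$ decreases continuously from $1$ to $0$. Apply the last bound at points where $\theta=j/l$, $0<j<l$. The factor $l$ in the union bound is absorbed by enlarging $C$. Outside the exceptional event, monotonicity in $x$ gives $\sup_x|\Delta|\le\delta_l/2+1/l\le\delta_l$. Lemma 3.1(3) now proves the claim.

Summing over $l$, we see that (17) holds for all these $l$ outside an event of probability at most
$$C\exp\{-(\log\log n)^{9/8}/C\}=o(\eta_n^2).$$
When it holds, Lemma 3.1(1) and $\eta_n\le(m^*)^{-1/2}$ give, for large $n$,
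$$\sup_x|\widehat H_u^{(m^*)}(x)-\widehat H_u^{(l)}(x)|\le2\delta_l+C\eta_n\{2+\log(m^*/l)\}\le2\delta_l+Cl^{-1/2}\le3\delta_l.$$
Thus $\widehat m\ge m^*$, and the definition of $\widehat m$ gives $\sup_x|\widehat H_u^{(\widehat m)}(x)-\widehat H_u^{(m^*)}(x)|\le3\delta_{m^*}$. Consequently
$$R_n(\widehat H^{(\widehat m)},\tau)^{1/2}\le R_n(\widehat H^{(m^*)},\tau)^{1/2}+C\eta_n(\log\log n)^{3/4}.$$
By regular variation, $\eta(s_n+A(\log\log n)^{3/4})\sim\eta_n$ for every fixed $A$. The assumption on $\tau$ therefore makes the last term $o(d_n)$, and Theorem 1.5(3) completes the proof. ∎
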